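\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=purple,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\packit}{\textsc{PackIt!}}

\title[\packit\ on large grids]{\packit: The Gap Conditions Suffice\\ on All Sufficiently Large Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game \packit, turn $t$ adds a rectangle of area $t$ or $t+1$ to an $m\times n$ grid, with $m\le n$, and a game is \emph{perfect} if it covers the grid. Garrison, Heule and Subercaseaux gave two arithmetic conditions that a perfect game requires, conjectured that they are sufficient, and verified this for squares up to $n=50$. We prove their conjecture for all sufficiently large $n$ and all $m\le n$, and hence for all but finitely many grids. In fact, on these grids \emph{every} legal choice of areas that adds up to $mn$ and avoids the primes larger than $n$ can be played as a perfect game. It follows that $(2-\sqrt2+o(1))X/\ln X$ of the squares of side at most $X$ have no perfect game. We also give a construction for a middle range of the arithmetic conditions that works at every size, which answers a second question of the same authors.
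\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Tiling puzzles often come with a simple counting obstruction, and the hard part is to decide whether anything else can go wrong. The squares of sides $1,\dots,24$, for instance, have total area $70^2$ and still do not tile the $70\times70$ square~\cite{sgall}. In this paper we show that for \packit, a pen-and-paper game introduced by Garrison, Heule and Subercaseaux~\cite{packit}, arithmetic is the only obstruction once the grid is large enough.

\subsection{Definition of \packit}
The board has $m$ rows and $n$ columns, and we always assume $m\le n$. On turn $t=1,2,\dots$ the player covers a rectangle of empty cells whose area is $t$ or $t+1$. In the latter case $t$ is an \emph{expansion turn}. The game is \emph{perfect} if at some point no empty cell is left.

\medskip\noindent\textbf{Previous work.}
The area of the grid determines the number of expansion turns in a perfect game, called the \emph{gap}. The \emph{small gap} and \emph{large gap} theorems of~\cite{packit} show that an extreme gap forces a rectangle of prime area that is too long for the grid. Conjecture~1 of~\cite{packit} asserts that all other grids admit a perfect game. That paper confirms this for squares of side at most $50$ by SAT solving, and for the grids $2\times\frac{k^2}{2}$ with $k$ even by a direct construction. We are not aware of later progress on the conjecture, or of a proof that infinitely many squares admit a perfect game.

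The corresponding one-dimensional problem, which is to split $\{1,\dots,N\}$ into sets with prescribed sums, was studied by Ma, Zhou and Zhou~\cite{ma}, by Chen et al.~\cite{chen}, and by Katsamaktsis et al.~\cite{klps}. These results do not settle the case of squares, where about half of the area belongs to rectangles that cannot fit in a single row. In two dimensions, Garrison, Seiler and Semchankau~\cite{mondrian} recently combined strips with subset sums for the related Mondrian Art Problem.

\medskip\noindent\textbf{Organization.}
We address the following question:
\begin{center}
\emph{if the areas pass the arithmetic tests, can they always be packed?}
\end{center}
Section~\ref{sec:arithmetic} states our main result, Theorem~\ref{thm:main}, which says that they can whenever $n$ exceeds an absolute constant. The same section treats gaps of medium size on grids of every size, and counts the squares that have no perfect game. Section~\ref{sec:packing} proves Theorem~\ref{thm:main}. The constant coming from our proof is enormous, and the conjecture remains open for finitely many grids.

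\section{Arithmetic Results}\label{sec:arithmetic}

We use the notation of~\cite{packit}. Let $T_k=k(k+1)/2$. For an $m\times n$ grid, let $K=K(m,n)$ be the largest $k$ with $T_k\le mn$, and define
\[
\gamma(m,n)=mn-T_K,\qquad P(m,n)=\{p \text{ prime}\mid n<p\le K\}.
\]
Note that $0\le\gamma(m,n)\le K$ and $m\le K<\sqrt2\,n$. Let $\delta(m,n)$ be $1$ if $K+1$ is a prime larger than $n$, and $0$ otherwise.\footnote{The indicator in~\cite{packit} only asks for $K+1$ to be prime. The large gap obstruction also needs $K+1>n$, as the $1\times2$ grid shows. The two indicators agree on squares, and $\delta$ is never the larger one, so every grid in the conjecture as stated in~\cite{packit} satisfies~\eqref{eq:gap}.}

\begin{definition}
An \emph{area sequence} is a sequence $(a_1,\dots,a_k)$ with $a_t\in\{t,t+1\}$ for every $t$. It is \emph{valid} for the $m\times n$ grid if its sum is $mn$ and no $a_t$ is a prime larger than $n$. It \emph{tiles} a set of cells if that set can be partitioned into $k$ rectangles of areas $a_1,\dots,a_k$.
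\end{definition}

A perfect game is the same as a tiling of the grid by an area sequence. Such a sequence must be valid, since a rectangle of prime area $p$ has a side of length $p$. The ``only if'' part of the next lemma is the content of the two gap theorems of~\cite{packit}.

\begin{lemma}\label{lemma:valid}
The $m\times n$ grid has a valid area sequence if and only if
\begin{equation}\label{eq:gap}
|P(m,n)|\le\gamma(m,n)\le K(m,n)-|P(m,n)|-\delta(m,n).
\end{equation}
\end{lemma}

\begin{proof}
The sum of an area sequence of length $k$ lies between $T_k$ and $T_{k+1}-1$. So the sum is $mn$ exactly when there are $K$ turns, of which $\gamma(m,n)$ are expansion turns. The primes larger than $n$ are avoided exactly when
\begin{itemize}
\item every turn $p\in P(m,n)$ is an expansion turn, and
\item none of the $|P(m,n)|+\delta(m,n)$ turns $p-1$, with $p$ prime and $n<p\le K+1$, is an expansion turn.
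\end{itemize}
These requirements concern different turns: for $n\ge2$ the former are odd and the latter even, and $P(1,1)$ is empty. All other turns can be chosen freely, which gives~\eqref{eq:gap}.
\end{proof}

We can now state our main result.

\begin{theorem}[Large grids]\label{thm:main}
There is a constant $n_0$ such that, for all $n\ge n_0$ and all $1\le m\le n$, every area sequence that is valid for the $m\times n$ grid tiles that grid. In particular, for $n\ge n_0$, the $m\times n$ grid admits a perfect game of \packit\ if and only if~\eqref{eq:gap} holds.
\end{theorem}

The proof is in Section~\ref{sec:packing}. When the gap is far from both extremes, no assumption on the size of the grid is needed to obtain a perfect game.

\begin{theorem}[Medium gap]\label{thm:medium}
For any $m\le n$, if $K(m,n)-n<\gamma(m,n)<n$, then the $m\times n$ grid admits a perfect game of \packit.
\end{theorem}

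The idea can be seen on the $51\times51$ grid, the first square beyond the computations of~\cite{packit}. Here $K=71$ and the gap is $45$. Match turns $51,\dots,71$ with turns $50,\dots,30$, and expand the odd turn of each pair. Each pair then has two even areas adding up to $102$, and fills two rows. Nine rows remain. Expanding turns $6,\dots,29$, we fill them with \emph{sticks}, that is, rectangles with a side of length $1$:
\begin{gather*}
30+21,\quad 29+22,\quad 28+23,\quad 27+24,\quad 26+25,\quad 20+19+12,\\
18+17+16,\quad 15+14+13+9,\quad 11+10+8+7+5+4+3+2+1.
\end{gather*}
In general, this last step is supplied by a theorem of Chen, Fu, Wang and Zhou.

\begin{proposition}[\cite{chen}]\label{prop:chen}
Let $s_1\ge\dots\ge s_k$ be positive integers with sum $T_N$ and $s_{k-1}\ge N$. Then $\{1,\dots,N\}$ can be partitioned into $k$ sets with sums $s_1,\dots,s_k$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:medium}]
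Write $\gamma=\gamma(m,n)$.

\smallskip\noindent(\textbf{Case 1:} $K<n$.)
Let $j=K+1-\gamma$, so that $1\le j\le K+1$ and $T_{K+1}=mn+j$. By Proposition~\ref{prop:chen}, we can partition $\{1,\dots,K+1\}$ into $m$ sets of sum $n$ and one set $J$ of sum $j$. If $J\ne\{j\}$, then $j$ lies in another set, and we exchange it for all the elements of $J$. Thus $\{1,\dots,K+1\}\setminus\{j\}$ splits into $m$ sets of sum $n$. Listed in increasing order these numbers form an area sequence, and each set fills one row with sticks.

\smallskip\noindent(\textbf{Case 2:} $K\ge n$.)
Let $s=K-n+1$, so that $s\le\gamma\le n-1$. Match each turn $t\in\{n,\dots,K\}$ with turn $2n-1-t$, and expand the odd turn of each pair. The two areas are even and add up to $2n$, so as rectangles of height $2$ they fill two rows. The unmatched turns are $1,\dots,K'$, where $K'=n-s-1$, and the area left over is
\[
(m-2s)n=T_{K'}+(\gamma-s),\qquad\text{with } 0\le\gamma-s\le K'.
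\]
If $K'=0$ we are done. Otherwise $m-2s\ge1$ and $K(m-2s,n)=K'<n$, so Case~1 fills the remaining rows.
\end{proof}

Since $K<2n$, Theorem~\ref{thm:medium} applies whenever $\gamma(m,n)=K/2$. This answers the second question in the concluding remarks of~\cite{packit}. It also applies whenever $n\ge2m$, because then $K<n$. Together these two cases include all the $2\times\frac{k^2}{2}$ grids.

Theorem~\ref{thm:main} lets us count the squares with no perfect game, of which there are infinitely many by~\cite{packit}.

\begin{theorem}\label{thm:count}
As $X\to\infty$, the number of $n\le X$ for which the $n\times n$ grid does not admit a perfect game of \packit\ is
\[
\bigl(2-\sqrt2+o(1)\bigr)\frac{X}{\ln X}.
\]
\end{theorem}

\begin{proof}
We may restrict attention to $X/\ln^2X\le n\le X$, where Theorem~\ref{thm:main} applies for large $X$. The positive root of $x(x+1)/2=n^2$ is $x_n=\sqrt2\,n-\frac12+O(1/n)$. We have $K=\lfloor x_n\rfloor$ and $\gamma(n,n)=(x_n-K)K+O(1)$. Writing $\|\cdot\|$ for the distance to the nearest integer, we obtain
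\[
\frac{\min\{\gamma(n,n),\,K-\gamma(n,n)\}}{K}=\left\|\sqrt2\,n-\tfrac12\right\|+O(1/n).
\]
By the prime number theorem, $|P(n,n)|/K=(\kappa+o(1))/\ln X$ uniformly in our range, where $\kappa=1-1/\sqrt2$. Fix $0<\eta<\kappa$. For large $X$, condition~\eqref{eq:gap} therefore fails if $\|\sqrt2\,n-\frac12\|<(\kappa-\eta)/\ln X$, and holds if $\|\sqrt2\,n-\frac12\|>(\kappa+\eta)/\ln X$.

As $\sqrt2$ has bounded partial quotients, the number of $n\le X$ for which the fractional part of $\sqrt2\,n$ lies in an interval $I\subseteq[0,1)$ is $|I|X+O(\ln X)$, uniformly in $I$~\cite[Chapter~2, Theorem~3.4]{kn}. Letting $\eta\to0$, the count is $(2\kappa+o(1))X/\ln X$.
\end{proof}

\section{Packing Results}\label{sec:packing}

The proof of Theorem~\ref{thm:main} has two stages.
\begin{itemize}
\item \textbf{(Shelves)} All but a small fraction of the turns are packed greedily into horizontal strips, as in the level algorithms of Coffman et al.~\cite{coffman}. We make no attempt to fill a strip exactly.
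\item \textbf{(Bars)} The strips are ordered so that their empty parts line up into long vertical and horizontal bars. The early turns fill these bars exactly.
\end{itemize}
Saving a few pieces to complete an approximate solution is in the spirit of the absorbing method~\cite{rrs}. We begin with the second stage, since it dictates what the first must achieve. From now on, $C=10^9$.

\subsection{Filling bars exactly}

\begin{definition}
A \emph{bar} of length $L$ is a $1\times L$ or $2\times L$ rectangle of cells, placed horizontally or vertically. A finite family of disjoint bars is \emph{sparse} if, for every $x>0$, at most $x/C$ of its bars have length at most $x$.
\end{definition}

\begin{lemma}\label{lemma:bars}
Consider a sparse family of bars, all of even area except possibly for one bar that is at least half as long as the longest. Then every area sequence whose sum is the total area of the bars tiles their union.
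\end{lemma}

The sparsity condition is modeled on a theorem of Katsamaktsis, Letzter, Pokrovskiy and Sudakov~\cite[Theorem~3]{klps}, by which $\{1,\dots,N\}$ can be split into sets with any sums $s_i\ge\min\{1600i,20(N+1)\}$ that total $T_N$. Their proof pairs $x$ with $N+1-x$, and a general area sequence has no such symmetry. Parity also becomes an issue, since the sequence $2,2,4,4,\dots$ cannot fill any bar of odd area. We will place the largest available areas greedily and finish each line with four carefully chosen turns.

\begin{proof}[Proof of Lemma~\ref{lemma:bars}]
Let $(a_1,\dots,a_N)$ be the sequence, and write $I_u=\{u-2,u-1,u,u+1\}$. The four finishing turns come from the following claim.

\begin{claim}\label{claim:four}
If $I_u$ and $I_v$ are disjoint subsets of $\{1,\dots,N\}$, then some two turns of $I_u$ and two turns of $I_v$ have total area $2(u+v)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:four}]
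Let $X_u=\{a_s+a_t-2u\mid s,t\in I_u,\ s<t\}$. Along the pairs
\[
(u-2,u-1),\quad(u-2,u),\quad(u-1,u),\quad(u-1,u+1),\quad(u,u+1),
\]
the value $a_s+a_t-2u$ starts at $-1$ or below, ends at $1$ or above, and grows by at most $2$ in each step. So $X_u$ contains at least one of any two consecutive integers in $[-2,2]$. Moreover, two of $a_{u-1},a_u,a_{u+1}$ have the same parity, and their sum is $2u$ or $2u+2$. So $X_u$ contains an even integer in $[-2,2]$.

The set $-X_v$ has the same two properties. If $X_u$ and $-X_v$ were disjoint, they would alternate along $-2,\dots,2$, and one of them would contain no even integer in this range. Hence they intersect, which proves the claim.
\end{proof}

Number the bars $B_1,\dots,B_q$ by nondecreasing length, except that the bar of odd area, if there is one, is moved to the end. Their lengths satisfy
\begin{equation}\label{eq:lengths}
L_i\ge Ci\ \text{ for } i<q,\qquad L_q\ge Cq/2,\qquad L_j\le2L_i\ \text{ for } j\le i.
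\end{equation}
We fill $B_i$ in \emph{round} $i$, in the order $i=q,q-1,\dots,1$. At all times, the total area of the unused turns equals the number of empty cells. Round $i$ starts by reducing $B_i$ to one or two \emph{segments}, meaning empty rectangles of width $1$.

\begin{itemize}
\item \textbf{(Step 0)} If $B_i$ has width $1$, it is a single segment. If it has width $2$ and even length, its two lines are the segments. Otherwise, choose two unused turns $4k+1$ and $4k+2$ in $[10^3i,10^4i]$. If one of them has area $4k+2$, place just that turn, as a $2\times(2k+1)$ rectangle at one end of $B_i$. If not, both have odd area, and we place them as sticks at the ends of the two lines. Either way, two segments of even length remain.
\end{itemize}

Since $10^4i+1\le L_i/2$, each segment of round $i$ has length at least $L_i/2$. Only the very first segment of the process can have odd length. The last segment of round $1$, which we call \emph{final}, receives all the turns still unused as sticks, and these fill it exactly.

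Every other segment is filled with sticks from one end, in three steps. Let $r$ be the number of its cells that are currently empty, and let $b$ be the largest turn that is currently unused. During Steps 2 and 3, we let $b$ keep the value it had at the end of Step~1.

\begin{itemize}
\item \textbf{(Step 1)} While $r>3b$, place turn $b$.
\item \textbf{(Step 2)} If $r$ is odd, place the largest unused turn of odd area. We call this a \emph{parity turn}.
\item \textbf{(Step 3)} Place four unused turns from $[b/10,b]$ of total area $r$.
\end{itemize}

We must show that these steps can always be carried out. The reason is that few turns below $b$ are ever used.

\begin{claim}\label{claim:holes}
Suppose the process has reached some moment of round $i$ at which the final segment is still empty. Then $b\ge10^4i$, and for every $0<x\le b$, at most $x/100+1$ of the turns up to $x$ have been used.
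\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:holes}]
At least $Ci^2/4$ cells are empty. For $i\ge2$ this holds because $B_1,\dots,B_{i-1}$ are untouched, and for $i=1$ because the final segment has length at least $L_1/2\ge C/4$. The unused turns have total area at most $b(b+1)\le2b^2$. Thus $b\ge i\sqrt{C/8}\ge10^4i$.

All turns placed in Step~1 are larger than $b$. In any round $j$, Steps 0 and 3 place at most $10$ turns, and by the bound just proved each of them is at least $10^3j$. So these steps account for at most $x/100$ of the turns up to $x$.

It remains to see that at most one parity turn is at most $b$. Once a parity turn $z$ is placed, all unused turns above $z$ have even area, and all later segments have even length. If Step~1 of a later segment ends with $b>z$, then it has placed only even areas, so $r$ is even. Hence a new parity turn is placed only when $b$ is below all the earlier ones. As $b$ never increases, the claim follows.
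\end{proof}

\emph{Step 0 is possible.} The interval $[10^3i,10^4i]$ lies within $[1,b]$ and contains $2250i$ disjoint pairs $\{4k+1,4k+2\}$. By Claim~\ref{claim:holes}, at most $100i+1$ of its turns are used.

\emph{Step 1 ends with $2b<r\le3b$.} When the step begins, at least $b/2$ turns are unused, so at least $b^2/8$ cells are empty. By~\eqref{eq:lengths} and $r\ge L_i/2$, the number of empty cells is at most
\[
\sum_{j\le i}2L_j\le4iL_i\le\frac{8L_i^2}{C}\le\frac{32r^2}{C}.
\]
Hence $r\ge b\sqrt C/16>3b$, and at least one turn is placed. Each placement starts with $r\ge3b+1$ and covers at most $b+1$ cells. It therefore leaves $r\ge2b$, after which $b$ decreases.

\emph{Step 2 is possible.} All other unfilled segments and bars have even area. So if $r$ is odd, the unused turns have odd total area, and one of them has odd area. That area is at most $b+1$. Whether or not a turn is placed, after Step~2 the number $r$ is even and $b\le r\le3b$.

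\emph{Step 3 is possible.} For $1\le k\le\lfloor b/40\rfloor$, let
\[
u_k=\lfloor r/4\rfloor-4k,\qquad v_k=\lceil r/4\rceil+4k.
\]
As $r$ is even, $2(u_k+v_k)=r$. The sets $I_{u_k}$ and $I_{v_k}$ are all disjoint, and they lie in
\[
\left[\tfrac b4-\tfrac b{10}-3,\ \tfrac{3b}4+\tfrac b{10}+2\right]\subseteq\left[\tfrac b{10},\,b\right].
\]
Since $\lfloor b/40\rfloor>b/100+1$, Claim~\ref{claim:holes} gives a $k$ for which no turn of $I_{u_k}\cup I_{v_k}$ is used. Claim~\ref{claim:four} then provides the four turns.
\end{proof}

\subsection{From shelves to bars}
A typical area has a factorization in which both sides are much smaller than $n$. A strip packed greedily with such rectangles is nearly full, so the empty cells of all these strips can be gathered into a few columns. The remaining areas, such as the primes, may leave much of a strip empty. However, they affect only $o(n)$ rows, and we can afford a horizontal bar in each of those rows.

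\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lemma:valid}, it is enough to prove the first assertion. Let $(a_1,\dots,a_K)$ be valid for the $m\times n$ grid.

If $m\le n/C$, cut the grid into $2\times n$ bars and at most one $1\times n$ bar. This family is sparse, and Lemma~\ref{lemma:bars} finishes the proof. So assume that $m>n/C$ and that $n$ is large. All $o(\cdot)$ terms below are uniform in $m$ and in the sequence. Set
\[
N=\lfloor n/C\rfloor,\qquad D=C^4,
\]
and note that $N<m\le K$. We save turns $1,\dots,N$ for Lemma~\ref{lemma:bars}. Their total area is
\begin{equation}\label{eq:saved}
A=\Bigl(\frac1{2C^2}+o(1)\Bigr)n^2.
\end{equation}

\smallskip\noindent\textbf{Building the shelves.}
Each turn $t>N$ is given a rectangle of height $d_t$ and length $a_t/d_t$. If $a_t$ is prime, we take $d_t=1$. Otherwise, $d_t$ is the largest prime factor of $a_t$ that is at most $\sqrt{a_t}$. The length is at most $n$, by validity in the first case and because $a_t\le K+1<2n$ in the second.

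A \emph{shelf} is a $d\times n$ strip containing rectangles of height exactly $d$, side by side and pushed to the right. Its \emph{slack} is the number of empty cells in each of its rows. Every rectangle with $d_t<D$ gets a shelf of its own. For each prime $d\ge D$, we place the rectangles of height $d$ one after another, opening a new shelf whenever the next one does not fit.

Call a shelf \emph{exceptional} if its height is less than $D$, or if it is the last shelf of its height. Rectangles of height at least $D$ have length less than $2n/D$, so every non-exceptional shelf has slack less than $2n/D$.

\begin{claim}\label{claim:exceptional}
The total height $e$ of the exceptional shelves is $o(n)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:exceptional}]
The exceptional shelves of height at least $D$ have distinct prime heights below $\sqrt{2n}$. There are $o(\sqrt n)$ such primes, so these shelves contribute $o(n)$.

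If $t>N$ and $d_t<D$, then $a_t$ has no prime factor in $[D,\sqrt N]$. For fixed $y$, the proportion of the integers up to $2n$ with no prime factor in $[D,y]$ tends to $\prod_{D\le p\le y}(1-1/p)$. This product over primes tends to $0$ as $y\to\infty$. Since $\sqrt N\to\infty$, only $o(n)$ values of $a_t$ are possible. Each occurs for at most two turns, and each such turn contributes less than the constant $D$.
\end{proof}

Next we check that the shelves fit in the grid with some rows to spare. Let $H$ be their total height, and let $h=m-H$.

\begin{claim}\label{claim:spare}
We have $n/(3C^2)\le h\le n/C^2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:spare}]
Let $W$ be the number of empty cells in the shelves. Then $Hn=(mn-A)+W$, so $h=(A-W)/n$. The non-exceptional shelves are more than half full, so their total height is at most $2m\le2n$. Therefore
\[
0\le W\le2n\cdot\frac{2n}{D}+en=\Bigl(\frac4{C^4}+o(1)\Bigr)n^2,
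\]
and the claim follows from~\eqref{eq:saved}.
\end{proof}

\smallskip\noindent\textbf{Stacking the shelves.}
We assemble the grid from two blocks $G_0$ and $G_1$, each with $n$ columns, placed one above the other. From top to bottom, $G_\sigma$ consists of $h_\sigma$ empty rows, followed by all the shelves with slack congruent to $\sigma$ modulo $2$, in order of nonincreasing slack. We choose $h_1\in\{\lfloor h/2\rfloor,\lfloor h/2\rfloor+1\}$ so that $G_1$ has an even number of rows, and put $h_0=h-h_1$. By Claim~\ref{claim:spare},
\begin{equation}\label{eq:hsigma}
h_0,\,h_1\ge\frac{n}{7C^2}.
\end{equation}
In each column of a block, the empty cells form an interval that starts in the top row of the block (see Figure~\ref{fig:block}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.9cm,y=-0.9cm]
\foreach \xa/\ya/\yb in {8/1.2/1.4,5.2/1.4/1.8,3.2/1.8/2.2,1.2/2.2/2.8,0.8/2.8/3.4,0.4/3.4/4}
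  {\draw[fill=black!20] (\xa,\ya) rectangle (12,\yb);}
\foreach \xa/\xb/\yb in {0/0.4/4,0.4/0.8/3.4,0.8/1.2/2.8,1.2/1.6/2.2}
  {\draw[fill=cyan!45] (\xa,0) rectangle (\xb,\yb);}
\foreach \xb/\ya/\yb in {8/1.2/1.4,5.2/1.4/1.6,5.2/1.6/1.8,3.2/1.8/2,3.2/2/2.2}
  {\draw[fill=orange!65] (1.6,\ya) rectangle (\xb,\yb);}
\foreach \ya/\yb in {0/0.4,0.4/0.8,0.8/1.2}
  {\draw[fill=green!30] (1.6,\ya) rectangle (12,\yb);}
\draw[dashed,thick] (1.6,-0.2) -- (1.6,4.2);
\node at (1.6,-0.45) {$c_0$};
\node at (7,3.1) {shelves};
\end{tikzpicture}
\caption{The block $G_0$, not to scale. Gray cells are covered by turns $t>N$. The rest is cut into bars of Type~I (blue), Type~II (orange) and Type~III (green).}
\label{fig:block}
\end{figure}

\smallskip\noindent\textbf{Choosing the cut.}
We will use vertical bars in the first $c_\sigma$ columns of $G_\sigma$, and horizontal bars in the others. A shelf whose slack barely exceeds $c_\sigma$ would produce very short bars. We avoid this with a discrete form of Riesz's rising sun argument.

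Let $\rho_\sigma(c)$ be the total height of the shelves of $G_\sigma$ with slack greater than $c$. Among the integers $c\ge2n/D$ with $c\equiv\sigma\pmod2$, let $c_\sigma$ minimize
\[
c+4C\rho_\sigma(c).
\]
Every such $c$ has $\rho_\sigma(c)\le e$. Comparing $c_\sigma$ with the smallest candidate and using Claim~\ref{claim:exceptional}, we get
\begin{equation}\label{eq:cut}
c_\sigma\le\frac{2n}D+2+4Ce\le\frac{3n}{C^4}.
\end{equation}
Comparing it with $c_\sigma+x$, we get
\begin{equation}\label{eq:sun}
\rho_\sigma(c_\sigma)-\rho_\sigma(c_\sigma+x)\le\frac{x}{4C}\qquad\text{for every even } x\ge0.
\end{equation}

\smallskip\noindent\textbf{Cutting the bars.}
Number the columns $1,\dots,n$ from the left. We partition the empty cells of $G_\sigma$ as follows.
\begin{itemize}
\item \textbf{(Type I)} Let $2\le j\le c_\sigma$ with $j\equiv\sigma\pmod2$. No shelf of $G_\sigma$ has slack $j-1$, so columns $j-1$ and $j$ are empty in the same rows. Their empty cells form a vertical bar of width $2$. If $\sigma=1$, column $1$ is left over. It is entirely empty, since all slacks in $G_1$ are odd, and we take it as a bar of width $1$. Its length is even by the choice of $h_1$.
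\item \textbf{(Type II)} Each row of a shelf with slack $s>c_\sigma$ gives a $1\times(s-c_\sigma)$ bar. Its length is even.
\item \textbf{(Type III)} What remains of the empty rows is an $h_\sigma\times(n-c_\sigma)$ rectangle. We cut it into $2\times(n-c_\sigma)$ bars and at most one $1\times(n-c_\sigma)$ bar.
\end{itemize}

\begin{claim}\label{claim:sparse}
The bars of $G_0$ and $G_1$ together satisfy the hypotheses of Lemma~\ref{lemma:bars}.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:sparse}]
A bar of odd area must be a Type~III bar of width $1$ with $n-c_\sigma$ odd. As $c_0$ and $c_1$ have opposite parities, there is at most one such bar. Its length is at least $n/2$ by~\eqref{eq:cut}, and no bar is longer than $n$.

For sparsity, fix $x>0$ and count the bars of length at most $x$.
\begin{itemize}
\item If some of them have Type~I, then $x\ge n/(7C^2)$ by~\eqref{eq:hsigma}. By~\eqref{eq:cut}, their number is at most $c_0+c_1\le6n/C^4\le x/(4C)$.
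\item Each block has at most $x/(4C)$ of Type~II, by~\eqref{eq:sun} applied to the largest even integer not exceeding $x$.
\item If some of them have Type~III, then $x\ge n/2$. By Claim~\ref{claim:spare}, their number is at most $h\le n/C^2\le x/(4C)$.
\end{itemize}
The total is at most $x/C$, as required.
\end{proof}

The bars consist of exactly the cells not covered by turns $N+1,\dots,K$, so their total area is $A$. By Lemma~\ref{lemma:bars}, the sequence $(a_1,\dots,a_N)$ tiles their union. Hence $(a_1,\dots,a_K)$ tiles the grid.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that (i) for $n\ge n_0$, every valid area sequence can be played as a perfect game, so that~\eqref{eq:gap} characterizes the large grids that admit one; (ii) at every size, the condition $K-n<\gamma(m,n)<n$ is sufficient; and (iii) the squares without a perfect game have density zero, with the asymptotic count given by Theorem~\ref{thm:count}. The construction in Section~\ref{sec:packing} runs in time polynomial in $n$, whereas deciding whether a partially filled grid can be completed is NP-complete~\cite{packit}. We leave three questions open.
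\begin{enumerate}
\item Is~\eqref{eq:gap} sufficient on the finitely many remaining grids? The estimate in Claim~\ref{claim:exceptional} converges very slowly, which puts our $n_0$ far beyond any computer search. Closing the range would require a more economical treatment of the rectangles of small height.
\item Is there any grid with a valid area sequence that does not tile it?
\item Does the first assertion of Theorem~\ref{thm:main} still hold if turn $t$ may use any area in $\{t,\dots,t+w\}$, for a fixed $w\ge2$?
\end{enumerate}

\begin{thebibliography}{9}

\bibitem{chen}
Fu-Long Chen, Hung-Lin Fu, Yiju Wang, and Jianqin Zhou.
\newblock Partition of a set of integers into subsets with prescribed sums.
\newblock {\em Taiwanese Journal of Mathematics}, 9(4):629--638, 2005.

\bibitem{coffman}
Edward~G. Coffman, Jr., Michael~R. Garey, David~S. Johnson, and Robert~E. Tarjan.
\newblock Performance bounds for level-oriented two-dimensional packing algorithms.
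\newblock {\em SIAM Journal on Computing}, 9(4):808--826, 1980.

\bibitem{packit}
Thomas Garrison, Marijn J.~H. Heule, and Bernardo Subercaseaux.
\newblock PackIt!: Gamified rectangle packing.
\newblock In {\em 12th International Conference on Fun with Algorithms (FUN 2024)}, volume 291 of {\em LIPIcs}, pages 14:1--14:19, 2024.
\newblock Statements are cited from arXiv:2403.12195.

\bibitem{mondrian}
Thomas Garrison, Chris Seiler, and Aliaksei Semchankau.
\newblock New upper bounds on the Mondrian Art Problem.
\newblock arXiv:2609.01998, 2026.

\bibitem{klps}
Kyriakos Katsamaktsis, Shoham Letzter, Alexey Pokrovskiy, and Benny Sudakov.
\newblock Ascending subgraph decomposition.
\newblock arXiv:2308.11613, 2023.

\bibitem{kn}
Lauwerens Kuipers and Harald Niederreiter.
\newblock {\em Uniform Distribution of Sequences}.
\newblock Wiley, New York, 1974.

\bibitem{ma}
Kejie Ma, Huishan Zhou, and Jianqin Zhou.
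\newblock On the ascending star subgraph decomposition of star forests.
\newblock {\em Combinatorica}, 14:307--320, 1994.

\bibitem{rrs}
Vojt\v{e}ch R\"odl, Andrzej Ruci\'nski, and Endre Szemer\'edi.
\newblock A Dirac-type theorem for 3-uniform hypergraphs.
\newblock {\em Combinatorics, Probability and Computing}, 15:229--251, 2006.

\bibitem{sgall}
Ji\v{r}\'{\i} Sgall, J\'anos Balogh, J\'ozsef B\'ek\'esi, Gy\"orgy D\'osa, Lars~Magnus Hvattum, and Zsolt Tuza.
\newblock No tiling of the $70\times70$ square with consecutive squares.
\newblock In {\em 12th International Conference on Fun with Algorithms (FUN 2024)}, volume 291 of {\em LIPIcs}, article 28, 2024.

\end{thebibliography}

\end{document}
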